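# The Exact Price of Not Decorrelating: Score Tests from a Single Null Fit in Sparse High Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rao's score test fits the null model once and then assesses any new covariate through an inner product. The decorrelated score test of Ning and Liu gives up this property, because each tested covariate needs its own high dimensional regression. We determine what it costs to keep it. Consider a Gaussian linear model with $n$ observations, $d$ nuisance covariates of unknown covariance, and a growing sparsity $s$ with $s\log d=o(\sqrt n)$. For the best possible null fit, the smallest detectable squared effect exceeds that of the decorrelated score test by a factor of order $1+s\log\{1+d/(ns)\}$. Hence root-$n$ testing without decorrelation is possible exactly when $d=O(n)$. When $d$ is somewhat smaller than $ns$, we find the exact factor in closed form. It is attained by an asymptotically standard normal score statistic whose null fit deliberately overshoots. When $d$ is a fixed fraction of $n$, this test strictly improves on the classical score test.

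## 1 Introduction

Suppose that we observe $n$ independent copies of $(Y_i,Z_i,X_i)$ from the linear model

$$Y_i=\theta Z_i+\gamma^TX_i+\epsilon_i,\qquad Z_i=w^TX_i+\eta_i, \tag{1.1}$$

where $\theta$ is a scalar and $\gamma,w\in\mathbb R^d$ are $s$-sparse. Rao's test of $H_0:\theta=0$ is based on the score

$$Z^T(Y-X\tilde\gamma), \tag{1.2}$$

where $\tilde\gamma$ is fitted under the null, that is, from $(X,Y)$ alone. One fit therefore serves every candidate $Z$. Genome-wide association methods rely on this to test millions of covariates (Loh et al., 2015; Mbatchou et al., 2021).

Ning and Liu (2014, Section 2.2) argue that (1.2) breaks down in high dimensions for both the maximum likelihood estimator and its penalized versions. They replace it by the decorrelated score $(Z-X\hat w)^T(Y-X\hat\gamma)$, which is valid when $s\log d=o(\sqrt n)$ but needs a new $\hat w$ for each $Z$. Their argument concerns two families of estimators. Could some other null fit make decorrelation unnecessary? If not, how much power must be lost?

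We optimize over all measurable null fits and measure the loss by the factor by which $\theta^2$ must grow to match the decorrelated score test. Let $\kappa=d/n$, and let $\rho$ bound the ratio $\mathrm{Var}(w^TX_i)/\mathrm{Var}(\eta_i)$. Our first result is that, for $\kappa=o(s/\log s)$, the optimal factor is exactly

$$V(\kappa,\rho)=1+\frac{\beta+\sqrt{\beta^2+4\kappa\rho}}{2},\qquad \beta=\kappa+\rho(\kappa-1). \tag{1.3}$$

It is attained without knowing or estimating the covariance of $X_i$. The factor is finite for $d>n$, and it is smaller than the least squares factor $1/(1-\kappa)$ for $d<n$.

Our second result is that, in every dimension $d\gtrsim n$, the optimal factor has order

$$\psi_n=1+s\log\Big(1+\frac d{ns}\Big). \tag{1.4}$$

In particular, if $d/n\to\infty$ and $s\to\infty$, no null fit gives nontrivial uniform power against root-$n$ alternatives.

### 1.1 Related Works

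Corrections tailored to the tested covariate underlie the methods of Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014) and Ning and Liu (2014). Scores without such a correction have been studied for particular fits. Voorman et al. (2014) use the Lasso residual and test a hypothesis that depends on the tuning parameter. Yang et al. (2022) show that a quadratic statistic built from this residual is valid under weak correlation, and illustrate its failure otherwise.

The lower bounds of Cai and Guo (2017), van de Geer (2019) and Xie and Huang (2026) allow full access to $Z$, so they do not measure the benefit of decorrelation. We know of no earlier bound covering all null fits. The question is related in spirit to the plug-in property of Bickel and Ritov (2003), which asks one nonparametric estimator to serve many functionals.

The closest constructions assume a known design covariance. They include the second order estimators of Robins et al. (2008), whose variance inflation has order $1+d/n$, and the moment estimators of Dicker (2014). Minimizing the variance of a quadratic form under trace constraints goes back to Rao (1971) and is used for $d>n$ by Janson et al. (2017). Our oracle matrix in Section 2.4 is of this type. To remove knowledge of the covariance, we borrow from Javanmard and Montanari (2014) the device of solving a program for which the oracle is feasible. The lower bounds use sparse mixtures as in Ingster et al. (2010), and the elbow in (1.4) resembles those of Collier et al. (2017).

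### 1.2 Organization of the Paper

Section 2 defines the class of tests and constructs the new statistic. Section 3 gives its limiting behavior and exact optimality. Section 4 treats arbitrary dimension, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $n\times d$ design is $X$, its $j$th column is $X_{\cdot j}$, and $X_A$ contains the columns in $A\subseteq[d]=\{1,\dots,d\}$. Put $k=s\log d$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $C$ may change from line to line. In the analysis of our tests, $O_P$ and $o_P$ are uniform over the parameters under consideration.

## 2 Score Function from a Single Null Fit

### 2.1 Modeling Framework

In (1.1), let $X_i\sim N(0,\Sigma)$, $\eta_i\sim N(0,\tau^2)$ and $\epsilon_i\sim N(0,\sigma^2)$ be independent. The partial information is $I_{\theta|\gamma}=\tau^2/\sigma^2$. Fix $M>1$ and $\rho>0$. The parameters are unknown and satisfy

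$$\|\gamma\|_0\vee\|w\|_0\le s,\qquad w^T\Sigma w\le\rho\tau^2,\qquad \sigma^2,\ \tau^2,\ \lambda_{\min}(\Sigma),\ \lambda_{\max}(\Sigma)\in[M^{-1},M].$$

Let $\Omega_0$ be the set of such parameters with $\theta=0$, and let $\Omega_1(h)$ be the set with $\sqrt n\,\theta I_{\theta|\gamma}^{1/2}=h$. On $\Omega_1(h)$, the one-sided decorrelated score test has limiting power $\Phi(h-z_\alpha)$ (Ning and Liu, 2014, Theorem 4.7 and Remark 4.17).

**Definition 2.1** (Null-fit test). A null-fit test of order $m$ is a measurable test $\phi(X,Y,\xi,R^TZ)$. Here $\xi$ is independent randomization and $R=R(X,Y,\xi)$ is any $n\times m$ matrix.

Order one already covers (1.2) with any null estimator, and with any centering and critical value computed from $(X,Y)$. Additional columns allow standard errors to be estimated. The restriction that $R$ does not depend on $Z$ is essential, since otherwise any statistic could be written as $Z^Tr$.

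For fixed $\alpha\in(0,1)$, define the maximin power

$$\Pi_n(h,m)=\sup\Big\{\inf_{\Omega_1(h)}\mathbb E\phi:\ \phi\text{ is a null-fit test of order }m,\ \sup_{\Omega_0}\mathbb E\phi\le\alpha\Big\}.$$

### 2.2 Challenges of a Single Null Fit

We first describe the obstruction informally, for $\Sigma=I$. Any residual $r$ gives $Z^Tr=w^TX^Tr+\eta^Tr$. The second term carries the signal, provided that $r$ is correlated with the noise in $Y$. The first term is a potential bias.

Suppose that $\gamma$ has many entries of size below $n^{-1/2}$ and that $w$ is parallel to $\gamma$. The null data cannot locate these entries, but the posterior mean of $\gamma$ is nearly proportional to $X^TY$. Avoiding bias thus forces $r$ to be nearly orthogonal to $XX^TY$. The squared sine of the angle between $XX^TY$ and $Y$ is about $n/(n+d)$, which limits the signal that $r$ can retain.

### 2.3 A Balanced Score Method

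For $A\subseteq[d]$, let $\mathcal K(A)$ be the convex set of symmetric $n\times n$ matrices $K$ with $\operatorname{tr}K=n$, $\|K\|\le C_0\sqrt{|A|/n}$, and

$$|v^TX^TKXu|\le C_0\|v\|\big(\sqrt{k|A|}\,\|u\|+n\|u_{A^c}\|\big)\quad\text{for all }4s\text{-sparse }u,v. \tag{2.1}$$

Here $C_0$ is a sufficiently large constant. Until Section 4 we use only $A=[d]$. Define

$$Q(K)=\frac{\|K\|_F^2}{n}+\rho\max_{0<\|v\|_0\le s}\frac{\|KXv\|^2}{\|Xv\|^2}.$$

---

**Algorithm 1** Compute the balanced residual

**Require:** Null data $(X,Y)$ and $s,\rho,m$.

(i) Fit the Lasso of $Y$ on $X$ with penalty $C_0\sqrt{\log d/n}$. Keep its $2s$ largest coefficients in absolute value to obtain $\hat\gamma$. Set $\hat\sigma^2=\|Y-X\hat\gamma\|^2/n$.

(ii) Let $K$ minimize $Q$ over $\mathcal K([d])$. If this set is empty, let $K=I$.

(iii) Set $r=K(Y-X\hat\gamma)$ and $r_l=Kg_l$ for $l<m$, with independent $g_l\sim N(0,I_n)$.

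**return** $\hat\sigma,r,r_1,\dots,r_{m-1}$.

---

Any covariate $Z$ can now be tested in $O(mn)$ operations by the balanced score statistic

$$\hat U_n=\frac{Z^Tr}{\hat\sigma\{(m-1)^{-1}\sum_{l<m}(Z^Tr_l)^2\}^{1/2}}. \tag{2.2}$$

**Remark 2.2.** If $d\ge n$, then $X$ has full row rank, so $r=Y-X\tilde\gamma$ for a null estimator $\tilde\gamma$. The numerator of (2.2) is then exactly Rao's score (1.2).

### 2.4 Geometric Interpretation

If $\Sigma$ is known, step (ii) can be replaced by a closed form. Put $G=X\Sigma^{-1}X^T/d$ and

$$H=(I+\rho G)^{-1}(I-cG),\qquad c=\frac{\operatorname{tr}\{G(I+\rho G)^{-1}\}}{\operatorname{tr}\{G^2(I+\rho G)^{-1}\}},\qquad K^*=\frac{nH}{\operatorname{tr}H}. \tag{2.3}$$

The value of $c$ makes $\operatorname{tr}(GH)=0$. Least squares annihilates the columns of $X$, which is impossible when $d\ge n$. The matrix $H$ instead has positive and negative eigenvalues that cancel in $X^THX$.

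Since $I-H=(1+c/\rho)\,\rho G(I+\rho G)^{-1}$, the corresponding fit adds a ridge regression of the Lasso residual, inflated by the factor $1+c/\rho$. Overshooting is needed: when $d\ge n$, no nonzero positive semidefinite $H$ has $\operatorname{tr}(GH)=0$.

## 3 An Exact Theory for Null-Fit Tests

**Assumption 3.1** (Scaling). As $n\to\infty$, we have $s\to\infty$, $s\log d=o(\sqrt n)$, and $\kappa=d/n\ge\kappa_0$ for a constant $\kappa_0>0$.

The sparsity condition is that of Ning and Liu (2014, Theorem 4.1). The ratio $\kappa$ may diverge. We abbreviate $V=V(\kappa,\rho)$.

### 3.1 Uniform Weak Convergence and Local Power

**Theorem 3.2.** Suppose that Assumption 3.1 holds, $d\le ns$ and $m\to\infty$. Then

$$\lim_{n\to\infty}\ \sup_{\Omega_0}\ \sup_{x\in\mathbb R}|\mathbb P(\hat U_n\le x)-\Phi(x)|=0,$$

and for each fixed $h>0$,

$$\liminf_{n\to\infty}\ \inf_{\Omega_1(h\sqrt V)}\mathbb P(\hat U_n>z_\alpha)\ge\Phi(h-z_\alpha).$$

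*Proof.* See Appendix A.1. □

**Remark 3.3** (Computation). Step (ii) is convex but has exponentially many constraints. It becomes a semidefinite program after two changes:

- Replace (2.1) by $\|X^TKX\|_{\max}\le C_0\sqrt{d\log d}$.
- Replace the maximum in $Q$ by the least $a\ge0$ such that $X^TK^2X\preceq aX^TX+E$ for some $E$ with $\|E\|_{\max}\le C_0d\sqrt{\log d/n}$.

Theorem 3.2 holds for this version if $s^{3/2}\log d=o(\sqrt n)$, as verified in Appendix A.1.

### 3.2 Minimax Optimality

**Theorem 3.4.** Suppose that Assumption 3.1 holds and $m\kappa\log s=o(s)$. Then, for each fixed $h>0$,

$$\limsup_{n\to\infty}\Pi_n(h\sqrt V,m)\le\Phi(h-z_\alpha).$$

This remains true if $\Sigma=I$ is known.

*Proof.* See Appendix A.2. □

**Corollary 3.5.** Under the conditions of Theorem 3.4, if $m\to\infty$, however slowly, then $\Pi_n(h\sqrt V,m)\to\Phi(h-z_\alpha)$.

*Proof.* By Theorem 3.2, the balanced score test at any nominal level $\alpha'<\alpha$ eventually has level $\alpha$. Let $\alpha'\uparrow\alpha$ and apply Theorem 3.4. □

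**Remark 3.6.** The number $V-1$ is the positive root of $x^2-\beta x-\kappa\rho$. Evaluating this quadratic at $\kappa$, $(1+\rho)\kappa$ and $\kappa/(1-\kappa)$ gives

$$1+\kappa<V<1+(1+\rho)\kappa,\qquad\text{and}\qquad V<\frac1{1-\kappa}\ \text{ if }\kappa<1.$$

Thus every null-fit test covered by Theorem 3.4 loses efficiency, but the classical test loses more than necessary. The factor does not depend on $s$, and it stays above $1+\kappa$ however small the fixed value of $\rho$ is.

Table 1 evaluates (1.3) at the three ratios $d/n$ used in the simulations of Ning and Liu (2014).

Table 1: The optimal factor $V$. The decorrelated score test corresponds to the value 1.

| | $\kappa=0.5$ | $\kappa=1$ | $\kappa=2.5$ |
|---|---|---|---|
| $\rho=1/3$ | 1.61 | 2.26 | 4.26 |
| $\rho=1$ | 1.71 | 2.62 | 5.55 |
| $\rho=3$ | 1.82 | 3.30 | 8.94 |
| Least squares | 2 | $\infty$ | $\infty$ |

## 4 Extension to Arbitrary Dimension

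When $d>ns$, it is better to tolerate some bias than to balance every column. We split the sample into two halves of size $N=\lfloor n/2\rfloor$.

On the first half, compute $\hat\gamma$ as in Algorithm 1. If $d\le ns$, set $A=[d]$. Otherwise, with $\hat\Sigma=X^TX/N$, compute the estimates of Javanmard and Montanari (2014),

$$\check\gamma_j=\hat\gamma_j+\frac{\omega_j^TX^T(Y-X\hat\gamma)}N,\qquad \omega_j\in\operatorname{argmin}\Big\{\omega^T\hat\Sigma\omega:\|\hat\Sigma\omega-e_j\|_\infty\le C_0\sqrt{\log d/N}\Big\}.$$

Let $A$ consist of the support of $\hat\gamma$ and the indices of the $ns$ largest $|\check\gamma_j|$.

On the second half, take the element $K$ of $\mathcal K(A)$ with least Frobenius norm, with $N$ in place of $n$. Set $r=K(Y-X\hat\gamma)$. None of these steps uses $Z$.

**Theorem 4.1.** Suppose that Assumption 3.1 holds. Let $0<h_n=o(\sqrt n)$, and let $\psi_n$ be as in (1.4).

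(i) If $mh_n^2/\psi_n\to0$, then $\Pi_n(h_n,m)\to\alpha$, even if $\Sigma=I$ is known.

(ii) If $h_n^2/\psi_n\to\infty$, then $\Pi_n(h_n,1)\to1$. This is attained by thresholding $Z^Tr$.

*Proof.* See Appendix A.3. □

**Remark 4.2.** For fixed $m$, the smallest detectable effect has the following order. The decorrelated score test attains $n^{-1/2}$ in all three ranges.

| Dimension | Detectable $\theta$ |
|---|---|
| $d\asymp n$ | $n^{-1/2}$ |
| $n\lesssim d\le ns$ | $\sqrt d/n$ |
| $d>ns$ | $\sqrt{s\log\{1+d/(ns)\}/n}$ |

If $d\ge n^2$, the last rate is $\sqrt{s\log d/n}$. Testing one coefficient from a single null fit then has the same rate as estimating the whole nuisance vector in Euclidean norm.

## 5 Discussion

Decorrelation buys a constant factor when $d\asymp n$ and a faster rate when $d\gg n$. In the second case no choice of null estimator can replace it.

Several questions remain. Our results concern the Gaussian linear model. The exact constant is not determined for $\kappa\gtrsim s/\log s$. Our polynomial time construction for unknown $\Sigma$ needs stronger sparsity than Assumption 3.1. Finally, for $d\asymp n$, Theorem 3.4 shows that $o(s/\log s)$ inner products cannot restore full efficiency, but we have not found the number that does.

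## A Proofs of Main Theorems

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 3.2

**Lemma A.1.** Let $\Xi$ be an $n\times p$ standard Gaussian matrix with $p\ge\kappa_0n$. Define $H$ and $c$ by (2.3) with $G=\Xi\Xi^T/p$. Then

$$\operatorname{tr}(GH)=0,\qquad \operatorname{tr}H=\operatorname{tr}\{H^2(I+\rho G)\}=\frac{n(1+o_P(1))}{V(p/n,\rho)}.$$

With probability tending to one, $\|G\|\le C$, $0<c\le C$ and $\|H\|\le C\sqrt{n/p}$. Moreover, $V(\kappa,\rho)\le(\rho/\rho')V(\kappa,\rho')$ for $0<\rho'<\rho$.

**Lemma A.2.** Under Assumption 3.1, let $A$ be nonrandom with $|A|\ge\kappa_0n$. Define $K^*$ by (2.3) with $G=X_A\Sigma_{AA}^{-1}X_A^T/|A|$. Then $K^*\in\mathcal K(A)$ with probability tending to one. If $A=[d]$, then also $Q(K^*)=V(1+o_P(1))$.

**Lemma A.3.** Under the conditions of Lemma A.2, let $\theta=o(1)$, and let $K=K(X)$ belong to $\mathcal K(A)$ with probability tending to one. Suppose that $\Delta=\gamma+\theta w-\hat\gamma$ is $4s$-sparse with $\|\Delta\|=O_P(\sqrt{k/n})$. Then

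$$Z^TK(Y-X\hat\gamma)=Z^TK\epsilon+n\theta\tau^2+o_P(\sqrt{|A|})+O_P(n\|\Delta_{A^c}\|).$$

*Proof of Theorem 3.2.* Under both hypotheses, $\theta=O(\sqrt{s/n})=o(1)$. The regression of $Y$ on $X$ has the $2s$-sparse coefficient $\gamma+\theta w$ and independent Gaussian noise $\epsilon+\theta\eta$. Keeping the $2s$ largest entries at most doubles the Lasso error, so Lemma C.4 gives $\|\Delta\|=O_P(\sqrt{k/n})$. Since $\|X\Delta\|\le\max_j\|X_{\cdot j}\|\,\|\Delta\|_1=o_P(\sqrt n)$, we also have $\hat\sigma/\sigma\to1$ in probability. Lemmas A.2 and A.3 apply with $A=[d]$.

We next bound $\|K\|_F$ from below. Summing (2.1) over $u=v=e_j$ gives

$$|\operatorname{tr}(KXX^T)|\le C_0d\sqrt{kd}=o(nd),$$

because $kd\le kns=o(n^2)$. On the other hand,

$$\operatorname{tr}(KXX^T)=n\operatorname{tr}\Sigma+\operatorname{tr}\{K(XX^T-(\operatorname{tr}\Sigma)I)\},$$

and $\mathbb E\|XX^T-(\operatorname{tr}\Sigma)I\|_F^2=n(n+1)\operatorname{tr}\Sigma^2$. The Cauchy–Schwarz inequality yields $\sqrt d/\|K\|_F=O_P(1)$.

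Given $X$, the variance of $\|KZ\|^2$ is at most $C\|K\|^4(n+\|Xw\|^2)=O_P(d^2/n)$. Hence

$$\|KZ\|^2=\tau^2\|K\|_F^2+\|KXw\|^2+o_P(d).$$

Since $\|Xw\|^2\le n\rho\tau^2(1+o_P(1))$ and $Q(K)\le Q(K^*)$, it follows that

$$\sqrt d/\|KZ\|=O_P(1),\qquad \|KZ\|^2\le n\tau^2V(1+o_P(1)). \tag{A.1}$$

The variable $W=Z^TK\epsilon/(\sigma\|KZ\|)$ is exactly standard normal, and $\sum_{l<m}(Z^Tr_l)^2/\|KZ\|^2$ is $\chi^2_{m-1}$. By Lemma A.3 and (A.1),

$$\hat U_n=(1+o_P(1))\Big\{W+\frac{n\theta\tau^2}{\sigma\|KZ\|}+o_P(1)\Big\}.$$

The middle term vanishes on $\Omega_0$. On $\Omega_1(h\sqrt V)$ it equals $h\tau\sqrt{nV}/\|KZ\|\ge h-o_P(1)$. Both claims follow. □

*Verification of Remark 3.3.* Inequality (B.2) below, with $s=1$, shows that $K^*$ is feasible with $a=\operatorname{tr}(GK^{*2})/\operatorname{tr}G$. The optimal value is therefore at most $V(1+o_P(1))$. Every feasible pair $(K,a)$ satisfies

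$$\|KXw\|^2\le a\|Xw\|^2+O(sd\sqrt{\log d/n})=a\|Xw\|^2+o(d),$$

$$|w^TX^TKX\Delta|\le C_0\sqrt{d\log d}\,\|w\|_1\|\Delta\|_1=O_P(\sqrt d\,s^{3/2}\log d/\sqrt n).$$

The bound on $X_{\cdot j}^TKX_{\cdot j}$ also remains valid. The rest of the proof is unchanged.

### A.2 Proof of Theorem 3.4

We construct priors with $\Sigma=I$. Fix $\rho'\in(0,\rho)$ and $B>0$. Let $h_n=o(\sqrt n)$, and let the sequence $t_0$ satisfy $t_0^2\le\log d$ and $st_0^2\to\infty$. Put $\pi=s/(4d)$, and draw the following independently.

- A vector $\nu$ with independent entries, each equal to $0$ with probability $1-\pi$ and to $\pm t_0/\sqrt n$ with probability $\pi/2$ each. We condition on $1\le\|\nu\|_0\le s/2$, an event of probability tending to one.
- A set $S$ that contains each $j\in[d]$ independently with probability $\pi$.
- Variables $g\sim N(0,I_d)$ and $b\sim N(0,B^2)$.

Put $u=\nu/\|\nu\|$, $\sigma_0^2=1-\|\nu\|^2$ and $w^\circ=\sqrt{\rho'/(\pi d)}\,g_S+bu$, where $g_S$ is set to zero outside $S$. With independent standard Gaussian $X,\zeta,\zeta'$, generate

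$$Y=X\nu+\sigma_0\zeta,\qquad Z=Xw^\circ+\vartheta Y+\zeta'. \tag{A.2}$$

Take $\vartheta=0$ under the null prior and $\vartheta=h_n/(\sqrt n\sigma_0)$ under the alternative prior.

Fix a sequence of level $\alpha$ null-fit tests of order $m$. Let $P$ be the projection onto the column space of $R$, and put $\bar Y=Y/\|Y\|$ and $G=XX^T/d$. Define

$$\Gamma=I+\frac{\rho'}{\pi d}X_SX_S^T+B^2Xuu^TX^T,\qquad D=\sup\{\bar Y^Tr:\ Pr=r,\ r^T\Gamma r\le1\}.$$

By the Cauchy–Schwarz inequality, every decomposition

$$\bar Y=a_1+\sqrt{\rho'/(\pi d)}\,X_Sa_2+Ba_3Xu+f$$

gives

$$D\le(\|a_1\|^2+\|a_2\|^2+a_3^2)^{1/2}+\|Pf\|. \tag{A.3}$$

**Lemma A.4.** Let $\varepsilon=\mathbb P(|b|\ge\sqrt\rho-\sqrt{\rho'})$, and suppose that $\alpha+\varepsilon<1$. If $h_nD\le\delta+o_P(1)$ for a constant $\delta\ge0$, then

$$\limsup_{n\to\infty}\inf_{\Omega_1(h_n)}\mathbb E\phi\le\Phi\{\Phi^{-1}(\alpha+\varepsilon)+\delta\}+\varepsilon.$$

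**Lemma A.5.** There is a scalar $a$, depending on $(X,Y,\nu)$, with the following properties.

(a) If $\kappa\to\infty$ and $t_0^2=\frac1{16}\log(1+\kappa/s)$, then

$$|a|+\|P(\bar Y-aXu)\|=O_P\big(\sqrt{m/(st_0^2)}\big).$$

(b) If $m\kappa/s=o(t_0^2)$ and $t_0^2\log s\to0$, then

$$|a|+\|P(G\bar Y-aXu)\|=o_P(\kappa^{-1/2}).$$

In case (b), the law of $(X,Y)$ is also within $o(1)$ in total variation of the law $\mathbb P^\circ$ under which all entries are independent standard Gaussians.

*Proof of Theorem 3.4.* Since $m\kappa\log s=o(s)$, we can choose $t_0$ as in Lemma A.5(b). Statements about $(X,Y)$ alone may then be checked under $\mathbb P^\circ$.

Define $H$ and $c$ by (2.3) with $\rho'$ in place of $\rho$. Put $r^*=H\bar Y$, $q=X^Tr^*$ and $\bar q^2=\|q\|^2/d$. Then

$$\bar Y=r^*+\rho'Xq/d+cG\bar Y. \tag{A.4}$$

Under $\mathbb P^\circ$, the vector $\bar Y$ is uniform on the sphere and independent of $G$. The matrix $H^2(I+\rho'G)$ has norm $O_P(1/\kappa)$. Lemmas A.1 and C.1 therefore give

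$$\|r^*\|^2+\rho'\bar q^2=\bar Y^TH^2(I+\rho'G)\bar Y=\frac{1+o_P(1)}{V(\kappa,\rho')}. \tag{A.5}$$

We now approximate $Xq/d$ using only the columns in $S$. Let $\tilde q_j=q_j1\{q_j^2\le\bar q^2\log s\}$. Under $\mathbb P^\circ$, multiplying $X$ on the right by an orthogonal matrix fixes $r^*$ and rotates $q$. Hence $q/\|q\|$ is uniform on the sphere, and its fourth moments give

$$\mathbb E^\circ\big(\|q-\tilde q\|^2/\|q\|^2\big)\le3/\log s.$$

Consequently, $\|X(q-\tilde q)/d\|^2\le\|G\|\,\|q-\tilde q\|^2/d=o_P(\bar q^2)$.

The set $S$ is independent of $(X,Y,\xi)$, and $\sum_j\|PX_{\cdot j}\|^2\le md\|G\|$. Taking the expectation over $S$ alone,

$$\mathbb E_S\Big\|P\Big(\frac{X\tilde q}d-\frac{X_S\tilde q_S}{\pi d}\Big)\Big\|^2\le\frac1{\pi d^2}\sum_j\tilde q_j^2\|PX_{\cdot j}\|^2\le\frac{4m\|G\|\log s}{s}\,\bar q^2=o_P(\bar q^2).$$

Likewise, $\|\tilde q_S\|^2/(\pi d)$ has conditional mean at most $\bar q^2$ and conditional variance at most $4\bar q^4\log s/s$.

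Apply (A.3) with

$$a_1=r^*,\qquad a_2=\sqrt{\rho'/(\pi d)}\,\tilde q_S,\qquad a_3=ca/B.$$

By (A.4), the preceding bounds and Lemma A.5(b), both $a_3$ and $\|Pf\|$ are $o_P(\kappa^{-1/2})$. Since $V(\kappa,\rho')\asymp\kappa$, equation (A.5) gives

$$D^2\le\frac{1+o_P(1)}{V(\kappa,\rho')}.$$

For $h_n=h\sqrt V$, the last assertion of Lemma A.1 shows that Lemma A.4 applies with $\delta=h\sqrt{\rho/\rho'}$. Let $B\downarrow0$, so that $\varepsilon\to0$, and then let $\rho'\uparrow\rho$. □

### A.3 Proof of Theorem 4.1

*Part (i).* The constant test gives $\Pi_n\ge\alpha$. By passing to subsequences, we may assume that $\kappa$ is bounded or tends to infinity.

If $\kappa$ is bounded, then so is $\psi_n$, and $h_n\to0$. Take $t_0=1$ and use $D\le1$.

If $\kappa\to\infty$, take $t_0$ as in Lemma A.5(a), so that $st_0^2\asymp\psi_n\to\infty$. Inequality (A.3) with $a_1=a_2=0$ and $a_3=a/B$ gives $D=O_P(\sqrt{m/\psi_n})$.

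In both cases $h_nD=o_P(1)$. Apply Lemma A.4 with $\delta=0$ and let $B\downarrow0$.

*Part (ii).* Put $\gamma'=\gamma+\theta w$ and $\Delta=\gamma'-\hat\gamma$. We claim that

$$|A|/N+N\|\Delta_{A^c}\|^2=O_P(\psi_n). \tag{A.6}$$

If $d\le ns$, this holds because $A=[d]$ and $\psi_n\ge\kappa\log2$.

Suppose that $d>ns$. Then $|A|/N=O(s)=O(\psi_n)$. By Lemma C.1 and a union bound, with probability tending to one, every $\Sigma^{-1}e_j$ is feasible for the program defining $\omega_j$ and has objective at most $2M$. On this event,

$$\sqrt N(\check\gamma_j-\gamma'_j)=W_j+\sqrt N(\hat\Sigma\omega_j-e_j)^T\Delta.$$

Given the design, $W_j$ is centered Gaussian with variance at most a constant $C_1$. The last term is $O_P(k/\sqrt n)=o_P(1)$, uniformly in $j$.

Fix $x>2$ and put $t^2=2C_1\log\{2xd/(ns)\}$. The expected number of indices with $|W_j|>t$ is at most $ns/x$. With probability at least $1-2/x-o(1)$, at most $ns/2+2s\le ns$ indices therefore have $\sqrt N|\check\gamma_j|>t+1$. All of these belong to $A$, so

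$$\sqrt N|\gamma'_j|\le t+2+|W_j|\qquad\text{for } j\notin A.$$

Since $\Delta_{A^c}=\gamma'_{A^c}$, summing squares over the support of $\gamma'$ proves (A.6).

Now condition on the first half and apply Lemmas A.2 and A.3 to the second. As $Z^TK\epsilon=O_P(\sqrt{|A|})$, we obtain

$$Z^Tr/\sqrt N=\sqrt N\theta\tau^2+O_P(\sqrt{\psi_n}).$$

The first term is zero on $\Omega_0$ and at least $h_n/(2M)$ on $\Omega_1(h_n)$. Rejecting when $Z^Tr/\sqrt N>h_n/(4M)$ makes both error probabilities vanish uniformly. □

## B Proofs of Auxiliary Lemmas

*Proof of Lemma A.1.* The definition of $c$ gives $\operatorname{tr}(GH)=0$, and hence

$$\operatorname{tr}\{H^2(I+\rho G)\}=\operatorname{tr}\{H(I-cG)\}=\operatorname{tr}H.$$

Write this common value as $ne_n$. It is the minimum over $c'$ of $\operatorname{tr}\{(I-c'G)^2(I+\rho G)^{-1}\}$. In this proof $\kappa=p/n$, and we argue along subsequences.

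First let $\kappa$ converge to a finite limit, also denoted by $\kappa$. By Lemmas C.2 and C.3,

$$e_n\to e=\min_{c'}\int\frac{(1-c'x)^2}{1+\rho x}\,dF_\kappa(x)>0, \tag{B.1}$$

and $c$ converges to the minimizer $c_*$. Put $a=\int x(1+\rho x)^{-1}dF_\kappa\in(0,1)$. As $F_\kappa$ has mean one,

$$\int\frac{dF_\kappa}{1+\rho x}=1-\rho a,\qquad \int\frac{x^2\,dF_\kappa}{1+\rho x}=\frac{1-a}\rho.$$

Thus $c_*=\rho a/(1-a)$ and $e=1-c_*$. The equation in Lemma C.3 reads $1/a=1/(1-\rho a)+\rho/\kappa$. Substituting $a=c_*/(\rho+c_*)$ gives

$$\kappa e(\rho+c_*)=c_*(c_*+\rho e).$$

After division by $e^2$, this says that $1/e-1=c_*/e$ is the positive root of $x^2-\beta x-\kappa\rho$. Hence $e=1/V(\kappa,\rho)$. Formula (B.1) and the inequality $1+\rho x\le(\rho/\rho')(1+\rho'x)$ also give the last assertion of the lemma.

Now let $\kappa\to\infty$. Then $\|G-I\|\to0$, so

$$e_n=\frac{1+o_P(1)}{1+\rho}\cdot\frac{n^{-1}\|G-I\|_F^2-(n^{-1}\operatorname{tr}G-1)^2}{n^{-1}\operatorname{tr}G^2}.$$

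Here $n^{-1}\operatorname{tr}G-1=O_P((np)^{-1/2})$. The variable $\|G-I\|_F^2$ has mean $n(n+1)/p$. Its variance is $O(n^3/p^2)$, because entries with disjoint index pairs are independent. Thus $e_n=(1+o_P(1))/\{(1+\rho)\kappa\}$, in agreement with (1.3).

It remains to prove the norm bounds. Lemma C.2 gives $\|G\|\le C$. If $\kappa\le100$, the others follow from $c\le1+o_P(1)$. If $\kappa>100$, then $\|G-I\|\le5\kappa^{-1/2}$ with probability tending to one. Since $1/c$ is a weighted average of eigenvalues of $G$, we get $c\le2$ and $\|I-cG\|\le20\kappa^{-1/2}$. □

*Proof of Lemma A.2.* Put $p=|A|$. Write $X=\Xi_1T_1+\Xi_2T_2$, where $\Xi_1=X_A\Sigma_{AA}^{-1/2}$ and $\Xi_2$ is the whitened population residual of $X_{A^c}$ on $X_A$. Then $\Xi=(\Xi_1,\Xi_2)$ is standard Gaussian, $T_1^TT_1+T_2^TT_2=\Sigma$, and the columns of $T_2$ in $A$ vanish.

Condition on the eigenvalues $x_1\ge x_2\ge\cdots$ of $G$, on the event that the bounds of Lemma A.1 hold and $\operatorname{tr}H\ge n/\{2V(p/n,\rho)\}$. Then $\|K^*\|\le C\sqrt{p/n}$.

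Let $F=f(G)$ be one of $I$, $K^*$ and $K^{*2}$. By rotation invariance, for a fixed unit vector $a_1$,

$$a_1^T\Xi_1^TF\Xi_1a_1\ \overset{d}{=}\ \frac{p}{\|g\|^2}\sum_{i\le n\wedge p}x_if(x_i)g_i^2,\qquad g\sim N(0,I_p).$$

For $1\le z=o(n)$, Lemma C.1 shows that this is within $C\|F\|\sqrt{nz}$ of $\operatorname{tr}(GF)$, with probability at least $1-Ce^{-z}$.

Given $\Xi_1$, the vector $\Xi_2a_2$ is isotropic Gaussian. We bound the cross term by a Gaussian tail, using $\|\Xi_1a_1\|^2\le Cn$ from the case $F=I$, and the remaining term by Lemma C.1. For each fixed unit vector $a=(a_1,a_2)$ this gives

$$\big|a^T\Xi^TF\Xi a-\operatorname{tr}(GF)\|a_1\|^2-\operatorname{tr}(F)\|a_2\|^2\big|\le C\|F\|\sqrt{nz}$$

with probability at least $1-Ce^{-z}$.

Take a $1/4$-net of the unit sphere on each support of size $8s$. These nets contain at most $(9d)^{8s}$ points in total. A union bound with $z=Ck$ shows that, with probability tending to one,

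$$\big|v^T\{X^TFX-\operatorname{tr}(GF)T_1^TT_1-\operatorname{tr}(F)T_2^TT_2\}u\big|\le C\|F\|\sqrt{nk}\,\|u\|\|v\| \tag{B.2}$$

for all $4s$-sparse $u$ and $v$.

For $F=K^*$ we have $\operatorname{tr}(GF)=0$ and $\operatorname{tr}F=n$. Since $|v^TT_2^TT_2u|\le M\|v\|\|u_{A^c}\|$, this proves (2.1).

If $A=[d]$, the cases $F=K^{*2}$ and $F=I$ show that the maximum in $Q(K^*)$ equals $n^{-1}\operatorname{tr}(GK^{*2})+o_P(\kappa)$. By Lemma A.1,

$$Q(K^*)=n/\operatorname{tr}H+o_P(\kappa)=V(1+o_P(1)).\qquad\square$$

*Proof of Lemma A.3.* Put $p=|A|$. Since $Y-X\hat\gamma=\epsilon+\theta\eta+X\Delta$, the statistic equals

$$Z^TK\epsilon+\theta Z^TK\eta+\eta^TKX\Delta+w^TX^TKX\Delta.$$

Given $X$, the variable $Z^TK\eta$ has mean $n\tau^2$ and variance at most $C\|K\|^2(n+\|Xw\|^2)=O_P(p)$. The second term is therefore $n\theta\tau^2+o_P(\sqrt p)$.

The third term is at most

$$\|X^TK\eta\|_\infty\|\Delta\|_1=O_P(\sqrt{p\log d})\,O_P(s\sqrt{\log d/n})=o_P(\sqrt p).$$

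By (2.1) and $\|w\|\le C$, the fourth term is $O_P(k\sqrt{p/n}+n\|\Delta_{A^c}\|)$. Finally, $k=o(\sqrt n)$. □

*Proof of Lemma A.4.* Model (A.2) is an instance of (1.1) with

$$w=w^\circ+\vartheta\nu,\quad \tau^2=1+\vartheta^2\sigma_0^2,\quad \theta=\frac{\vartheta\sigma_0^2}{\tau^2},\quad \sigma^2=\frac{\sigma_0^2}{\tau^2},\quad \gamma=\nu-\theta w.$$

Thus $\sqrt n\,\theta\tau/\sigma=\sqrt n\,\vartheta\sigma_0$, which equals $0$ or $h_n$. Both variances tend to one. The vectors $\gamma$ and $w$ are supported on $S\cup\operatorname{supp}(\nu)$, which has at most $s$ elements with probability tending to one. Also $\tau\ge1$ and $\|w\|\le\sqrt{\rho'}+|b|+o_P(1)$. Each prior therefore gives mass at least $1-\varepsilon-o(1)$ to its hypothesis.

Let $\mathcal F$ be generated by $(X,Y,\xi,\nu,S)$. These variables have the same law under both priors. Given $\mathcal F$, we have $Z\sim N(\vartheta Y,\Gamma)$. The two conditional laws of $R^TZ$ are thus Gaussian with a common covariance, at Mahalanobis distance

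$$\vartheta\|Y\|D=h_nD(1+o_P(1)).$$

Fix $\delta'>\delta$. With probability tending to one, the Neyman–Pearson lemma gives

$$\mathbb E_1(\phi\mid\mathcal F)\le\Phi\big\{\Phi^{-1}(\mathbb E_0(\phi\mid\mathcal F))+\delta'\big\}.$$

The map $x\mapsto\Phi(\Phi^{-1}(x)+\delta')$ is increasing and concave. Take expectations, and use $\mathbb E_0\phi\le\alpha+\varepsilon+o(1)$ and $\inf_{\Omega_1(h_n)}\mathbb E\phi\le\mathbb E_1\phi+\varepsilon+o(1)$. Then let $\delta'\downarrow\delta$. □

*Proof of Lemma A.5.* **Step 1: a product model.** Given $\nu$, we have $Y\sim N(0,I_n)$ and $X_i\mid Y_i\sim N(Y_i\nu,I-\nu\nu^T)$. Replacing this covariance by $I$ costs at most $n\|\nu\|^4\le k^2/n\to0$ in Kullback–Leibler divergence. Removing the conditioning on $\|\nu\|_0$ costs $o(1)$ in total variation. We may therefore assume that the $\nu_j$ are independent and that $X=Y\nu^T+\Xi$, with $Y,\nu,\Xi$ independent and $\Xi$ standard Gaussian.

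Condition on $Y$, and put

$$t=t_0\|Y\|/\sqrt n,\qquad \mu=\|Y\|\nu,\qquad y=X^T\bar Y,\qquad X^\perp=X-\bar Yy^T.$$

Then $t/t_0\to1$ in probability and $y\mid\mu\sim N(\mu,I_d)$. The matrix $X^\perp=(I-\bar Y\bar Y^T)\Xi$ is independent of $(\mu,y)$. Since $s\to\infty$ and $st^2\to\infty$,

$$\ell:=y^T\mu=\pi dt^2(1+o_P(1)).$$

Set $a=\|\mu\|/\ell$, so that $a=O_P((st^2)^{-1/2})$ and

$$aXu=\bar Y+X^\perp\mu/\ell. \tag{B.3}$$

**Step 2: the projection sees only the posterior mean.** Let $L=t+2\sqrt{\log s}$ and $\tilde\mu_j=\mu_j1\{|y_j|\le L\}$. A union bound gives $\mathbb P(\tilde\mu\ne\mu)\le1/s$. Given $(X,Y,\xi)$, the $\tilde\mu_j$ are independent with means

$$\bar\mu_j=\frac{\pi te^{-t^2/2}\sinh(ty_j)}{1-\pi+\pi e^{-t^2/2}\cosh(ty_j)}\,1\{|y_j|\le L\}. \tag{B.4}$$

Their variances $v_j$ satisfy $\max_jv_j\le2\pi t^2e^{tL}$ and $\mathbb E\sum_jv_j\le\pi dt^2$.

We check that $e^{tL}=O_P(\kappa)$. In case (b), $tL\to0$. In case (a), for large $\kappa$ we have

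$$\log(1+\kappa/s)\log s\le\log^2\kappa.$$

Indeed, if $s\le\kappa$, the two factors sum to at most $\log(2\kappa)$. If $s>\kappa$, their product is at most $\kappa(\log s)/s\le\log\kappa$. As $t^2\le\frac19\log(1+\kappa/s)$ with probability tending to one, we obtain $tL\le\frac19\log(1+\kappa)+\frac23\log\kappa\le\log\kappa$.

Hence $n\max_jv_j=O_P(st^2)$. Since $P$ has rank at most $m$, Lemma C.2 gives

$$\mathbb E\big(\|PX^\perp(\tilde\mu-\bar\mu)\|^2\mid X,Y,\xi\big)\le m\|X^\perp\operatorname{diag}(v)^{1/2}\|^2=O_P(mst^2).$$

Together with (B.3), this yields

$$\|P(aXu-\bar Y-X^\perp\bar\mu/\ell)\|=O_P\big(\sqrt{m/(st^2)}\big). \tag{B.5}$$

**Step 3: case (a).** The denominator in (B.4) is the density of $y_j$ relative to $N(0,1)$, and it is at least $1/2$. Integration gives $\mathbb E\bar\mu_j^2\le2\pi^2t^2\sinh(t^2)$. Moreover, $\sinh(t^2)\le e^{t^2}-1\le\kappa/s$. By the independence of $X^\perp$,

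$$\|X^\perp\bar\mu/\ell\|^2=O_P\Big(\frac{\sinh(t^2)}{\kappa t^2}\Big)=O_P\Big(\frac1{st^2}\Big).$$

With (B.5), this proves (a).

**Step 4: case (b).** Since $tL\to0$, formula (B.4) gives $\bar\mu_j=\pi t^2y_j1\{|y_j|\le L\}(1+o_P(1))$ uniformly in $j$. Also $\sum_jy_j^21\{|y_j|>L\}=o_P(d)$, because $L\to\infty$. Thus $\|\bar\mu/\ell-y/d\|=o_P(d^{-1/2})$. By the independence of $X^\perp$,

$$\|X^\perp(\bar\mu/\ell-y/d)\|=o_P(\kappa^{-1/2}).$$

Next, $G\bar Y=(\|y\|^2/d)\bar Y+X^\perp y/d$, and $\|y\|^2/d-1=O_P(d^{-1/2}+s/d)=o_P(\kappa^{-1/2})$. Both $a$ and the right side of (B.5) are $o_P(\kappa^{-1/2})$ by the choice of $t_0$. This proves the bound in (b).

Finally, given $Y$, the chi-square divergence of the law of $X$ from its law under $\mathbb P^\circ$ is

$$\{1+\pi^2(\cosh t^2-1)\}^d-1.$$

This tends to zero in probability, since $t\to0$ and $\pi^2d=s^2/(16d)\to0$. □

## C Supplementary Lemmas

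We use four known results.

**Lemma C.1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$, a fixed matrix $F$ and $z>0$,

$$\mathbb P\{|g^TFg-\operatorname{tr}F|>C(\|F\|_F\sqrt z+\|F\|z)\}\le2e^{-z}.$$

**Lemma C.2** (Davidson and Szarek, 2001; Gordon, 1985). Let $\Xi$ be an $n\times p$ standard Gaussian matrix. With probability at least $1-2e^{-n/2}$, the square roots of the eigenvalues of $\Xi\Xi^T$ lie in $[\sqrt p-2\sqrt n,\sqrt p+2\sqrt n]$. For any fixed matrix $T$, $\mathbb E\|\Xi T\|\le\|T\|_F+\sqrt n\|T\|$.

**Lemma C.3** (Marchenko and Pastur, 1967). If $p/n\to\kappa\in(0,\infty)$, the spectral distribution of $\Xi\Xi^T/p$ converges weakly in probability to a nondegenerate law $F_\kappa$ with mean one. For $\rho>0$, the integral $J=\int(1+\rho x)^{-1}dF_\kappa(x)$ satisfies $1-J=\rho J/(1+\rho J/\kappa)$.

**Lemma C.4** (Bickel et al., 2009; Raskutti et al., 2010). Consider a linear model with a $2s$-sparse coefficient, a Gaussian design whose covariance has eigenvalues in $[M^{-1},M]$, and independent Gaussian noise of bounded variance. If $s\log d=o(n)$ and $C_0$ is large enough, the Lasso with penalty $C_0\sqrt{\log d/n}$ has Euclidean error $O_P(\sqrt{s\log d/n})$, uniformly over these models.
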